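# The expressive power of totally unimodular sparsity models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Totally unimodular (TU) penalties describe structured sparsity through linear inequalities on the support and on arbitrarily many latent variables. We prove two results about what such descriptions can express, whatever their size. First, up to a factor $O(\log^5 p)$, the convex envelope of a TU penalty on $\mathbb R^p$ grows on average at least as fast along pairwise independent supports as along independent ones. As a consequence, there is a submodular norm that every TU envelope, and every sum of TU envelopes, distorts by a factor $\Omega(p^{1/3}/\log^6p)$. Second, every family of supports that has a TU description has one of size polynomial in $p$.

## 1 Introduction

Structured sparse recovery estimates a vector $x^\natural\in\mathbb R^p$ from a few linear measurements $\Phi x^\natural$, using prior knowledge of its support. This knowledge is encoded in a set function $F$, and one would like to solve
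$$\min_x\ F(\operatorname{supp}x)\quad\text{subject to}\quad \Phi x\approx\Phi x^\natural .$$
The convex approach replaces the objective with its convex envelope, so it needs a class of set functions whose envelopes can be computed.

Two such classes are prominent. Bach [2] uses non-decreasing submodular functions. El Halabi and Cevher [9] use TU penalties, which are values of integer programs with a totally unimodular matrix and latent binary variables. TU penalties include the overlapping group and hierarchical penalties, every graph cut function with auxiliary nodes, and non-submodular penalties such as the dispersive ones. Which structures survive convexification is studied in [10]. Here we ask which structures have a TU description in the first place. In particular, can enough latent variables reproduce every submodular norm, at least approximately?

Earlier results cover subclasses. Živný, Cohen and Jeavons [20] showed that some submodular functions are not exactly graph cut functions. Their invariants do not apply to TU penalties, which need not be submodular. Coverage functions, called group intersection penalties in [9], approximate every non-decreasing submodular function within $O(\sqrt p\log p)$, and sometimes no better than $\Omega(p^{1/3}/\log^2p)$ [7]. That lower bound is a counting argument: coverage functions have short approximate descriptions [3], and the matroids of Balcan and Harvey [4] do not. To our knowledge, no such descriptions are known for TU penalties, and no submodular function was known to lie outside the class.

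Our approach is to find an inequality that all TU envelopes satisfy. Seymour's decomposition theorem [18] reduces a TU description to networks of flows and potentials, which we analyze without any bound on their size.

Our contributions are as follows. We compare the growth of any TU envelope along independent and pairwise independent supports (Theorem 1). We deduce that sums of TU envelopes, with arbitrary real weights and any number of latent variables, miss some submodular norm by a factor $p^{1/3}$ up to logarithms (Theorem 2). Finally, we show that polynomially many latent variables always suffice for TU constraints (Theorem 3). This extends the compression of flow networks by Kratsch and Wahlström [14] to all TU systems, for which the previous bound was exponential [12].

## 2 Preliminaries

Let $\mathcal P=\{1,\dots,p\}$ with $p\ge2$. We write $\mathbf 1_A$ for the indicator of a set $A$, $y(A)=\sum_{i\in A}y_i$, $y_J$ for the restriction of $y$ to $J$, and $t_+=\max(t,0)$. Logarithms are natural.

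The *envelope* $\Omega_F$ of a set function $F$ is the biconjugate of $F(\operatorname{supp}x)$ over the unit $\ell_\infty$-ball. If $F$ is non-decreasing and submodular with $F(\emptyset)=0$, then $\Omega_F(x)$ is the Lovász extension at $|x|$ [2]. In that case $\Omega_F(t\mathbf 1_A)=tF(A)$ for $0\le t\le1$.

**Definition 1** (TU penalties [9]). A matrix is TU if all its square subdeterminants are $0$ or $\pm1$. A *TU penalty* is a function
$$G(A)=\min_{\omega\in\{0,1\}^m}\{\mathbf d^T\omega+\mathbf e^Ts:\ \mathbf M\beta\le \mathbf c,\ \beta=(\omega,s),\ s=\mathbf 1_A\},$$
where $\mathbf M$ is TU, $\mathbf c$ is integral, $\mathbf d$ and $\mathbf e$ are real, and $m$ is arbitrary. The family $\{A:G(A)<\infty\}$, assumed nonempty, is a *TU model*.

**Definition 2** (Regular systems). A subspace $\Lambda\subseteq\mathbb R^E$ is *regular* if it is the kernel of a TU matrix. A *regular system* consists of such a space, bounds $l\le0\le u$ (possibly infinite), and a set $T\subseteq E$ of *terminals*. Its feasible set is $\Lambda\cap[l,u]$. Its *shadow* is the projection of the feasible set onto $T$.

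The circulations of a directed graph form a regular space. So does their orthogonal complement, the space of *tensions* $y_e=\pi(\operatorname{head}e)-\pi(\operatorname{tail}e)$, where $\pi$ is a potential on the vertices.

**Lemma 1** ([16, 17, 19]). *A space $\Lambda$ is regular if and only if every $y\in\Lambda$ is a conformal sum $\sum_k\lambda_kz^k$, meaning that $\lambda_k>0$, $z^k\in\Lambda$ and $z^k_e\in\{0,\operatorname{sign}y_e\}$ for all $e$. Orthogonal complements and coordinate projections of regular spaces are regular. A regular space meets an integral box in an integral polyhedron.*

We often use the following consequence. If $y^0$ and $y^0+\sum_k\lambda_kz^k$ are feasible and the sum is conformal, then decreasing any weights $\lambda_k$ towards zero preserves feasibility. The terms that are nonzero on a set $J$ have total weight at most the $\ell_1$-norm of the sum on $J$. In particular,
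$$\text{every point $x$ of the shadow has a feasible preimage $y$ with }\|y\|_\infty\le\|x\|_1.\tag{1}$$

The longer proofs are in the appendices.

## 3 A network view of TU penalties

### 3.1 Foundations

Suppose that $\Omega_G$ is finite near the origin. Its *slope* is the set function
$$h(A)=\lim_{t\downarrow0}\frac{\Omega_G(t\mathbf 1_A)-\Omega_G(0)}t .$$

**Lemma 2** (Slopes). *For a TU penalty, $h(A)=\max_{y\in Q}y(A)$, where*
$$Q=\{y\ge0:\ y(A)\le G(A)-\min G\ \text{ for all }A\}.$$
*This down-closed polytope is the shadow of a regular system.*

*Proof.* The conjugate of $\Omega_G$ is $\max_A\{|y|(A)-G(A)\}$. Hence $\Omega_G(0)=\min G$ and $\partial\Omega_G(0)=\{y:|y|\in Q\}$, which gives the formula for $h$.

Let $\beta^0=(\omega^0,\mathbf 1_{A_0})$ attain $\min G$. The polytope $\{\beta\in[0,1]^{m+p}:\mathbf M\beta\le\mathbf c\}$ is integral. So $y\in Q$ exactly when $y\ge0$, $y_{A_0}=0$, and $\beta^0$ maximizes $(-\mathbf d,y-\mathbf e)^T\beta$ over this polytope.

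The last condition reads $(-\mathbf d,y-\mathbf e)=\mathbf M_0^T\lambda$ for some $\lambda\ge0$, where the TU matrix $\mathbf M_0$ collects the constraints active at $\beta^0$. Subtracting a solution $\lambda^0$ for $y=0$ turns it into $(0,y)=\mathbf M_0^T\lambda'$ with $\lambda'\ge-\lambda^0$. This is a regular system in $(\lambda',y)$. ∎

The weights of the penalty have become bounds of the system, so these bounds are real numbers in general.

### 3.2 Gluing trees

**Definition 3** (Gluing tree). A *gluing tree* assigns a regular space $\Lambda_v\subseteq\mathbb R^{E_v}$, called a *piece*, to each node of a tree. Only adjacent pieces share coordinates. Their common coordinates form a *port*, of size $0$, $1$ or $3$. On a port $\{a,b,c\}$, both pieces satisfy $y_a+y_b+y_c=0$. The *glued space* is $\{y:y_{E_v}\in\Lambda_v\text{ for all }v\}$.

A *pattern* is a $\{0,\pm1\}$-vector on a port, with zero sum if the port has size three. A port has at most seven patterns. At most two nonzero patterns are conformal to a given port value, and they are linearly independent.

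**Lemma 3** (Gluing). *Every glued space is regular.*

*Proof.* By induction, consider two spaces joined along one port. Decompose a vector conformally on each side. By linear independence, each nonzero pattern has the same total weight on both sides, so the terms with that pattern can be split and matched. Terms with pattern zero extend by zero. Now apply Lemma 1. ∎

**Lemma 4** (Decomposition). *Every regular space is the projection of a glued space onto some of its non-port coordinates, where each piece is of one of three types:*

1. *a circulation space in which each port of size three consists of the edges at a vertex of degree three;*
2. *a tension space in which each port of size three is a triangle;*
3. *a space with at most ten coordinates.*

This is Seymour's theorem in the form that we need. Appendix A derives it from the version in [1].

## 4 Pairwise independent supports

**Definition 4** (Random supports). Fix rates $\theta_i\in[1/p,1]$. The *independent support* $B$ contains each $i$ independently with probability $\theta_i$. For $\kappa\ge1$, a random set $S$ is *$\kappa$-pairwise* if
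$$\theta_i/\kappa\le\Pr[i\in S]\le\kappa\theta_i,\qquad \Pr[i,j\in S]\le\kappa\theta_i\theta_j\quad(i\ne j).$$

Pairwise independent sets with marginals $\theta$ are $1$-pairwise. From now on, $\lesssim$ hides constants that depend only on $\kappa$.

**Theorem 1** (Pairwise inequality). *The slope $h$ of every TU penalty satisfies*
$$\mathbb E\,h(B)\lesssim\log^5p\cdot\mathbb E\,h(S)$$
*for every $\kappa$-pairwise $S$.*

The inequality is linear in $h$, so it also holds for sums of TU envelopes. Its core is the case of a single network.

**Proposition 1** (Networks). *Let $\Lambda$ be a circulation or tension space, let $c\ge0$ be finite, and let $T$ be a set of at most $p$ coordinates. For $A\subseteq T$, put*
$$H(A)=\max_y\sum_{i\in A}\min(1,y_i),\qquad N(A)=\max_y|\{i\in A:y_i\ge1\}|,$$
*where $y$ ranges over $\Lambda\cap[0,c]$. If $B,S\subseteq T$ are as in Definition 4, then $\mathbb EN(B)\lesssim\log^3p\cdot\mathbb EH(S)$.*

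For circulations, the idea is that a small $H(S)$ requires many elements of $S$ to share a bottleneck. We give each vertex a short list of terminals that may charge the arcs entering it. A pairwise set rarely meets a short list twice, so most of its elements pay for separate capacity. Appendix B gives the proof, and Appendix C deduces Theorem 1.

**Remark 1.** Some logarithmic loss is necessary. The group knapsack penalty of [9], with $\sqrt p$ disjoint groups $\mathcal G$ of size $\sqrt p$, has slope $\max_{\mathcal G}|A\cap\mathcal G|$. Take $\theta_i=p^{-1/2}$, and let $S$ pick one uniform element from each group independently. Then $h(S)=1$, whereas $\mathbb Eh(B)$ has order $\log p/\log\log p$.

**Remark 2.** Comparisons of this kind arise in contention resolution. Dughmi, Kalayci and Patel [8] showed that they fail for general matroids. Gupta, Hu, Kehne and Levin [11] proved them for several classes, including regular matroids. Their result concerns the linearly independent column sets of a TU matrix, while Theorem 1 concerns projections of the polyhedra that such a matrix defines.

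## 5 Submodular sparsity models

### 5.1 A polynomial separation

**Theorem 2** (Distortion). *There is a constant $C$ such that, for all large $p$, some matroid rank function $F$ on $\mathcal P$ has the following property. If $\Omega$ is a finite sum of envelopes of TU penalties and $\Omega_F\le\Omega\le\alpha\,\Omega_F$ near the origin, then*
$$\alpha\ge\frac{p^{1/3}}{C\log^6p}.$$
*In particular, this bound holds whenever a TU penalty $G$ satisfies $F\le G\le\alpha F$.*

*Proof.* Passing to slopes and summing Theorem 1 gives, for any non-decreasing submodular $F$ with $F(\emptyset)=0$,
$$\mathbb EF(B)\lesssim\alpha\log^5p\cdot\mathbb EF(S).\tag{2}$$
We build $F$ by the method of Balcan and Harvey [4]. Set $r=\lfloor p^{1/3}\rfloor$, $\theta_i=\theta=r/p$, $b=\lceil8\log p\rceil$ and $n=p^3$. Let $S_0,\dots,S_n$ be independent copies of $B$. For an index set $J$, write $S_J=\bigcup_{j\in J}S_j$ and $D_J=\sum_{j\in J}|S_j|-|S_J|$.

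The overlap $D_J$ is a sum of $p$ independent copies of $(X-1)_+$, where $X\sim\operatorname{Bin}(|J|,\theta)$. For $|J|\le2r$,
$$\mathbb Ee^{D_J}\le(1+5|J|^2\theta^2)^p\le e^{10|J|}.$$
By a union bound, with probability $1-o(1)$,
$$D_J\le b|J|/2\quad\text{whenever }|J|\le2r.\tag{3}$$
By Chernoff's bound, the uniform distribution on $S_1,\dots,S_n$ is $2$-pairwise with probability $1-o(1)$. Fix these sets so that it is $2$-pairwise and (3) holds with probability $1-o(1)$ over $B=S_0$. Let $S$ be uniform among them.

For $J\subseteq\{1,\dots,n\}$, define
$$\Gamma(A,J)=|A\cup S_J|-\sum_{j\in J}(|S_j|-b),\qquad F(A)=\min\Big\{r,\ \min_{|J|\le r}\Gamma(A,J)\Big\}.$$
The function $\Gamma$ is jointly submodular, and (3) gives $\Gamma(A,J)\ge|J|$ for $|J|\le2r$. Thus $F$ is integral and non-decreasing, with $0\le F(A)\le|A|$.

We check submodularity on sets $A,A'$. If either has value $r$, monotonicity suffices. Otherwise let $J,J'$ be their minimizers. Then
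$$F(A)+F(A')\ge\Gamma(A\cup A',J\cup J')+F(A\cap A').$$
The first term on the right is at least $F(A\cup A')$. This holds by definition if $|J\cup J'|\le r$, and otherwise that term exceeds $r$. So $F$ is a matroid rank function.

We have $F(S_j)\le\Gamma(S_j,\{j\})=b$. On the other hand, under (3), every nonempty $J$ with $|J|\le r$ satisfies
$$\Gamma(B,J)=|B|+b|J|-D_{J\cup\{0\}}\ge|B|.$$
Then $F(B)=\min(r,|B|)$, so $\mathbb EF(B)\ge r/3$ for large $p$. Inserting both estimates into (2) proves the bound. The last claim follows because taking envelopes preserves inequalities. ∎

### 5.2 An explicit illustration

Let $q$ be a large prime, $\mathcal P=\mathbb F_q^2$ and $D=\lceil\sqrt{2q}\rceil$. Let $F(A)$ be the dimension of the space of polynomials of degree at most $D$, restricted to $A$. This is the rank function of a Reed–Muller code.

A uniformly random line $S$ is $1$-pairwise for $\theta_i=1/q$, and $F(S)=D+1$. The set $B$ can be coupled to contain a Poisson$(q)$ number of independent uniform points. While the rank is below $q$, some nonzero polynomial vanishes on the points drawn so far. By the Schwartz–Zippel lemma, the next point then raises the rank with probability at least $1/2$. Hence $\mathbb EF(B)\ge q/3$, and (2) gives $\alpha\gtrsim p^{1/4}/\log^5p$ for this explicit norm.

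## 6 Latent variables in TU constraints

The tree and dispersive $\ell_0$-penalties of [9] charge $\|x\|_0$ on a TU model and $\infty$ outside it. Their envelopes are linear programs as large as the description of the model. We show that a large description is never necessary.

**Theorem 3** (Compression). *Every TU model on $p$ coefficients has a TU description with $p^{O(1)}$ latent binary variables and $p^{O(1)}$ inequalities. The constants are absolute.*

The proof is in Appendix D. It follows that every penalty of the above form has an envelope given by a linear program of polynomial size.

It also follows that there are only $2^{p^{O(1)}}$ TU models. In contrast, there are doubly exponentially many matroids [13], so the independent sets of almost every matroid do not form a TU model. Matroid constraints are totally dual integral, so the extension to such systems suggested in [9] is much larger than the TU class.

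**Remark 3.** The same proof applies to integer terminals of range $d$ and gives size $(pd)^{O(1)}$. Jansen and Kratsch [12] replace such a subsystem by one whose size is polynomial in $d$, with a degree that depends on $p$. Their replacement is algorithmic, whereas we claim only existence.

**Remark 4.** Theorem 3 cannot hold for real-weighted penalties. Coverage functions fill a cone of dimension $2^p-1$, while finite-valued penalties with $m$ latent variables lie in finitely many subspaces of dimension at most $m+p$. This is why Theorem 2 needs a separate argument.

## 7 Conclusions

Latent variables have limited power in TU modeling. For hard constraints, polynomially many do everything that any number can. For weighted penalties, exponentially many can be necessary, but every envelope obeys the pairwise inequality, which submodular norms can violate by a polynomial factor. Since [9] gives TU penalties that are not submodular, neither framework contains the other. We have not optimized the logarithmic powers or the exponent in Theorem 3.

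## A Proof of Lemma 4

Write the space as the row space of a TU matrix, and consider the matroid of its columns. Every matroid is a tree of 1- and 2-sums of 3-connected minors [15]. Every 3-connected regular matroid other than the ten-element matroid $R_{10}$ is a tree of 3-sums of graphic and cographic matroids [18], [1, Theorem 6].

Represent each part by the row space of a TU matrix. Graphic parts give tension spaces, and cographic parts give circulation spaces. Each 3-sum is taken along a three-element circuit. These circuits are disjoint within a part, so we can choose signs that give the port equations.

The integer points of a regular space reduce modulo two to the cocycle space of its matroid. Gluing commutes with this reduction, because each piece attains every integral port value allowed by the port equation. Hence the glued space, projected onto its non-port coordinates, represents the original matroid. By Camion's theorem, regular spaces with the same matroid differ only in the signs of coordinates [15]. We change signs accordingly.

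In a tension piece, three-element circuits are triangles. In a circulation piece, they are minimal cuts of size three, which we must turn into vertex stars.

Make the graph connected by identifying vertices of different components. Bridges carry zero, and the edges of a minimal 2-edge cut carry equal values up to sign. Contract such redundant edges until the graph is 3-edge-connected, and let each port use the surviving copies.

Now two 3-edge cuts cannot cross. If they did, their four corners would have cut sizes at least three with sum at most twelve, so all four would equal three. But the two corners that form one shore have cut sizes of different parity.

If a port has shores $X$ and $\bar X$, each with at least two vertices, replace the graph by the two graphs obtained by shrinking $X$ and by shrinking $\bar X$. Glue them along the cut. A vector is a circulation exactly when both restrictions are. Both graphs are smaller and 3-edge-connected, and every other port lies in one of them. After finitely many steps, every port of size three is a vertex star.

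Finally, subdivide edges to restore the removed copies and to make the ports at different vertices disjoint. Restore zero coordinates as bridges. Attach ports that use the same star through a new tension piece, namely a triangle with parallel edges. ∎

## B Proof of Proposition 1

We may assume that $p$ is large and that $c_i\ge1$ on $T$. Put $\nu=\mathbb EN(B)$ and $\eta=2\,\mathbb EH(S)$. We may assume $\nu>0$, in which case $\nu\ge1/p$. For each $B$, choose a feasible $y^B$ and a set $A\subseteq B$ of size $N(B)$ on which $y^B\ge1$.

Linear programming duality gives
$$\min_{\gamma\in\Lambda^\perp}\sum_ec_e(\gamma_e)_++\sum_{i\in S}(1+\gamma_i)_+=\max\{x(S):y+x\in\Lambda,\ 0\le y\le c,\ 0\le x\le\mathbf 1_S\}.$$
The right side is at most $2H(S)$, since $(y+x)/2$ is feasible. The left objective is linear on integral unit boxes, so Lemma 1 provides an integral minimizer $\gamma=\gamma^S$. Thus
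$$\mathbb E\sum_ec_e(\gamma_e)_++\mathbb E\,|\{i\in S:\gamma_i\ge0\}|\le\eta.\tag{4}$$
Every feasible $y$ is orthogonal to $\gamma$, and therefore
$$\sum_ey_e\,\mathbb E|\gamma_e|=2\,\mathbb E\sum_ey_e(\gamma_e)_+\le2\eta.\tag{5}$$
Call $i$ *blocked* if $\Pr[\gamma_i\le-1\mid i\in S]\ge1/2$. By (4), the unblocked terminals have total rate at most $2\kappa\eta$.

### B.1 Lists

We use padded decompositions [5]. There is a constant $C_1\ge1$ with the following property. For each $\Delta>0$, every pseudometric on at most $p$ points has a random partition into parts of diameter at most $\Delta$, in which each ball of radius $\Delta/(C_1\log p)$ lies in one part with probability at least $1/2$. Put $\delta=\Delta/(5C_1\log p)$.

**Lemma 5.** *Let $\pi$ be a random potential, jointly distributed with a random set $R\subseteq T$, and let $d(w,w')=\mathbb E|\pi(w)-\pi(w')|$. Let $U\subseteq T$ be a weighted set, with an arc $(u_i,v_i)$ for each $i\in U$ such that*
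$$d(u_i,v_i)\le\delta,\qquad\Pr[\pi(u_i)\ge\pi(v_i)+1\mid i\in R]\ge q.$$
*Possibly after reversing all arcs and negating $\pi$, there are a set $U'\subseteq U$ with at least a quarter of the weight, and random thresholds $\tau_i\ge\pi(v_i)$, with the following properties. Define*
$$f_i(w)=\Pr[\pi(w)\ge\tau_i+\tfrac14\mid i\in R],\qquad L(w)=\{i\in U':d(w,u_i)\le\delta,\ f_i(w)\ge q/8\}.$$

*(a) For $i\in U'$, we have $f_i(v_i)=0$ and $\Pr[\pi(u_i)\ge\tau_i+\frac12\mid i\in R]\ge q/2$.*

*(b) For every walk $P$ of $d$-length at most $\delta$, there is an event $\mathcal E$ with $\Pr[\mathcal E]\le8\Delta$ and $\Pr[\mathcal E\mid j\in R]\ge q/8$ for all $j\in L(P):=\bigcup_{w\in P}L(w)$.*

*Proof.* Choose a partition of the points $u_i$ in which those whose $5\delta$-ball is uncut carry at least half the weight. Keep only these. Fix a representative of each part, and let $o_i$ represent the part of $u_i$.

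When $\pi(u_i)\ge\pi(v_i)+1$, either $\pi(u_i)\ge\pi(o_i)+\frac12$ or $\pi(v_i)\le\pi(o_i)-\frac12$. For each $i$, one of these cases has conditional probability at least $q/2$. Let $U'$ be the heavier of the two resulting classes. Reversal exchanges the cases, so we may assume that the first holds. Then $\tau_i=\max(\pi(v_i),\pi(o_i))$ gives (a).

With or without reversal, $d(u_i,o_i)\le\Delta+\delta$, and $o_i=o_j$ whenever $d(u_i,u_j)\le3\delta$. Suppose that $L(P)$ is nonempty. Then all its members share a representative $o$, and some vertex of $P$ is within $\Delta+2\delta$ of $o$. Hence
$$\mathbb E\max_{w\in P}|\pi(w)-\pi(o)|\le\Delta+3\delta\le2\Delta.$$
Let $\mathcal E$ be the event that this maximum is at least $1/4$. Markov's inequality and $\tau_j\ge\pi(o)$ give (b). ∎

Reversal preserves circulations and the increment of $\pi$ along each arc, so it does not affect the arguments below.

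### B.2 Circulation spaces

Here $\gamma^S$ is the tension of an integral potential $\pi$. Let $(u_i,v_i)$ be the arc $i$. Take $R=S$, $q=1/2$, and a small constant $\Delta$ to be fixed below. Suppose, for a contradiction, that $\eta\le\epsilon\nu/\log^2p$, where $\epsilon$ is sufficiently small in terms of $\kappa$ and $\Delta$.

Give $i$ the weight $\Pr[i\in A]\le\theta_i$. The weights sum to $\nu$. By (5), terminals with $d(u_i,v_i)>\delta$ weigh at most $2\eta/\delta$. Discard these and the unblocked terminals. Lemma 5 then gives a set $U'$ of weight at least $\nu/8$.

*Lists are short.* For a walk $P$ as in (b), let $\mu=\theta(L(P))$ and $X=|S\cap L(P)|$. By Cauchy–Schwarz,
$$\frac{\mu}{16\kappa}\le\mathbb E[X\mathbf 1_{\mathcal E}]\le\sqrt{8\Delta\kappa(\mu+\mu^2)}.$$
Fix $\Delta$ so small that this forces $\mu\le1/(16\kappa^2)$. Then, for every $i$,
$$\Pr[S\text{ meets }L(P)\setminus\{i\}\mid i\in S]\le1/16.\tag{6}$$
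Also $\mathbb Ee^{|B\cap L(w)|}\le2$ for every vertex $w$. So, except with probability $2p^{-5}$,
$$|B\cap L(v_j)|\le6\log p\quad\text{for all }j\in T.\tag{7}$$

*Many visits are good.* Split each arc $i\in A$ into two parallel copies, and *tag* a copy that carries exactly one unit of $y^B$. Decompose $y^B$ into weighted simple directed cycles. A *visit* is a cycle together with one of its tagged arcs, and it has the weight of the cycle.

Let $\ell=\lceil600\log p\rceil$. The *approach* of a visit at $i$ is the part of its cycle from the head of the $\ell$-th preceding tagged arc to $u_i$. If the cycle has at most $\ell$ tagged arcs, the approach starts at $v_i$ instead.

A visit at $i$ is *good* if $i\in U'$, its approach has $d$-length at most $\delta$, and its approach contains a vertex with $f_i<1/16$.

Each arc of a cycle lies in at most $\ell$ approaches. By (5), visits with an approach longer than $\delta$ weigh at most $2\ell\eta/\delta$.

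Suppose that a visit fails only the last condition. Since $f_i(v_i)=0$, its cycle has more than $\ell$ tagged arcs, and $i\in L(v_j)$ for each of the $\ell$ preceding tagged arcs $j$. Under (7), counting the pairs $(i,j)$ shows that this happens for at most $1/100$ of the visits on any cycle. Hence good visits have expected weight at least
$$\nu/8-2\ell\eta/\delta-\nu/100-2p^{-4}\ge\nu/16.$$

*Good visits pay for separate arcs.* For $i\in U'$, let $g_i$ be the largest weight of good visits at $i$ over all outcomes of $B$. Then $\sum_i\theta_ig_i\ge\nu/16$. In a maximizing outcome, the approaches of these visits have total weight $g_i$ and together respect the capacities $c$.

For $i\in S$, define
$$E_i=\{e:\ \gamma_e\ge1,\ L(\operatorname{head}e)\cap S=\{i\}\}.$$
For each outcome of $S$, these arc sets are disjoint.

Fix one of the approaches $P$ for $i$, and let $w$ be its last vertex with $f_i(w)<1/16$. Condition on $i\in S$. By (a) and (6), with probability at least $\frac14-\frac1{16}-\frac1{16}=\frac18$ we have
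$$\pi(u_i)\ge\tau_i+\tfrac12,\qquad\pi(w)<\tau_i+\tfrac14,\qquad S\cap L(P)\subseteq\{i\}.$$
In that case, the integral potential $\pi$ increases on some arc of $P$ after $w$. By the choice of $w$, the list at the head of that arc contains $i$. So the arc belongs to $E_i$.

It follows that $\mathbb E[c(E_i)\mid i\in S]\ge g_i/8$. By (4) and disjointness,
$$\eta\ge\sum_{i\in U'}\frac{\theta_i}{\kappa}\cdot\frac{g_i}8\ge\frac{\nu}{128\kappa},$$
which is a contradiction.

### B.3 Tension spaces

Now $y^B$ is the tension of a potential $\pi$, and $\gamma^S$ is an integral circulation. Give each arc $e$ the cost $c_e$, and add its reverse with cost zero. Along any arc, $\pi$ increases by at most the cost.

Decompose $\gamma^S$ into directed cycles of unit weight, using reverse arcs for negative entries. By (4), their expected total cost is at most $\eta$. By (5) applied to $\mathbb Ey^B$, their expected total $d$-length is at most $2\eta$.

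Let $(u_i,v_i)$ be the reverse of arc $i$. The potential drops by at least one on it when $i\in A$, and a cycle traverses it when $\gamma_i\le-1$.

Put $q_i=\Pr[i\in A\mid i\in B]$, so that $\sum_i\theta_iq_i=\nu$. Terminals with $q_i<1/(2p^2)$ contribute at most $\nu/2$. By dyadic grouping, there is $q\ge1/(2p^2)$ such that
$$W:=\theta(\{i:q_i\ge q\})\quad\text{satisfies}\quad qW\gtrsim\nu/\log p.$$
Take $R=B$ and $\Delta=\epsilon_1q/\log p$, for a small constant $\epsilon_1$. Since $\delta$ has order $q/\log^2p$, it suffices to prove $\eta\gtrsim\delta W$. Suppose instead that $\eta\le\epsilon\delta W$, with $\epsilon$ sufficiently small.

Give weight $\theta_i$ to each terminal with $q_i\ge q$. A blocked terminal is traversed with probability at least $\theta_i/(2\kappa)$. So the blocked terminals with $d(u_i,v_i)>\delta$ weigh at most $4\kappa\eta/\delta$. Discard these and the unblocked ones. Lemma 5 gives a set $U'$ with $W':=\theta(U')\ge W/8$.

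For a vertex $w$, let $\mu=\theta(L(w))$ and $X=|B\cap L(w)|$. We have $\mathbb Ee^X\le e^{2\mu}$. Jensen's inequality, conditioned on $\mathcal E$, gives
$$\frac{q\mu}8\le\mathbb E[X\mathbf 1_{\mathcal E}]\le\Pr[\mathcal E]\Big(\log\frac1{\Pr[\mathcal E]}+2\mu\Big)\le8\Delta\Big(\log\frac1{8\Delta}+2\mu\Big).$$
Since $q\ge1/(2p^2)$, a small enough $\epsilon_1$ forces $\mu\le1/(8\kappa^2)$.

For each $i\in S\cap U'$ with $\gamma_i\le-1$, tag one traversal of $(u_i,v_i)$. The expected number of tags is at least $W'/(2\kappa)$.

For a tag $i$, let $j$ be the preceding tag on its cycle, possibly $j=i$, and consider the path from $v_j$ to $u_i$. These paths use disjoint parts of the cycles. So, in expectation, at most $2\eta/\delta+4\eta$ of them have $d$-length above $\delta$ or cost above $1/4$.

For every other path, $\pi(v_j)\ge\pi(u_i)-1/4$ in all outcomes of $B$. By (a), $f_i(v_j)\ge q/2$. Hence $j\ne i$ and $i\in L(v_j)$. The expected number of such pairs in $S$ is at most
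$$\sum_{j\in U'}\kappa\,\theta_j\,\theta(L(v_j))\le\frac{W'}{8\kappa}.$$
Thus $W'/(2\kappa)\le W'/(8\kappa)+6\eta/\delta$, which is a contradiction for small $\epsilon$. ∎

## C Proof of Theorem 1

Take $Q$ from Lemma 2, and represent its system by a gluing tree as in Lemma 4. Move each terminal to its own leaf, a piece with two equal coordinates. Root the tree at one of the original pieces. We use the second moment bound
$$\Pr[S\cap I\ne\emptyset]\ge\frac{\min(1,\theta(I))}{2\kappa^3}\qquad(I\subseteq\mathcal P).\tag{8}$$

**Step 1: one scale.** Let $\mu=\mathbb Eh(B)$, which we may assume positive. Every $y\in Q$ has $y_i\le\mu/\theta_i\le p\mu$, and its entries below $\mu/(2p)$ sum to at most $\mu/2$. Group the other entries into $O(\log p)$ dyadic scales. Since $Q$ is down-closed, we can rescale it so that
$$N(B):=\max\{|A|:A\subseteq B,\ \mathbf 1_A\in Q\}\quad\text{satisfies}\quad\nu:=\mathbb EN(B)\gtrsim\frac{\mathbb Eh(B)}{\log p}.$$
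It remains to prove $\mathbb Eh(S)\gtrsim\nu/\log^4p$.

Let $K=\lceil C_2\log p\rceil$ for a large constant $C_2$. The set $I=\{i:\mathbf 1_{\{i\}}\in Q\}$ has $\theta(I)\ge\nu$, so (8) settles the case $\nu<K$. Otherwise put $k=\lfloor\nu\rfloor\ge K$. Since $N\le p$, we have $\Pr[N(B)\ge k]\ge1/p$.

**Step 2: freezing a few ports.** For each $k$-set $A$ with $\mathbf 1_A\in Q$, use (1) to choose a preimage $y^A$ in the glued space with $\|y^A\|_\infty\le p$. Restrict all bounds to $[-p,p]$, which can only decrease $h$.

Scan the tree from the leaves upward. Declare a node a *center* if its subtree contains more than $K$ elements of $A$ that are not below an earlier center. Make the root a center as well.

There are at most $k/K$ centers other than the root. Each has terminals below at least two of its children, and at most $p$ nodes have this property. The components left after removing the centers are the *branches*. Each contains at most $K$ elements of $A$.

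Let $J$ consist of the ports from centers to their parents, together with all coordinates of centers of type 3. Then $|J|\le20k/K$. Label $A$ by its centers and by $y^A_J$, rounded down to multiples of $1/(40p)$. The number of labels is $\exp(O((k/K)\log p))$, which is at most $e^{k/2}/p$ for large $C_2$.

Hence there is a class $\mathcal A$ of sets with a common label for which $Z=\max_{A\in\mathcal A}|A\cap B|$ satisfies $\Pr[Z\ge k]\ge e^{-k/2}$. The variable $Z$ is the largest size of a subset of $B$ in a hereditary family. Such variables are self-bounding and satisfy $\mathbb Ee^Z\le e^{(e-1)\mathbb EZ}$ [6]. Therefore $\mathbb EZ\ge k/4$.

Fix $A_0\in\mathcal A$, and write $y^0=y^{A_0}$. If $\theta(A_0)\ge k/8$, then $h(S)\ge|A_0\cap S|$ finishes the proof. Otherwise, a maximizer $A=A(B)$ in the definition of $Z$ satisfies
$$\mathbb E\,|(A\cap B)\setminus A_0|\ge k/8.\tag{9}$$

A *deviation* is a vector $\xi$ of the glued space that vanishes on $J$ and keeps $y^0+\xi$ within bounds. Define deviations of a branch in the same way, using its own coordinates.

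For $A\in\mathcal A$, we have $\|(y^A-y^0)_J\|_1\le1/2$. Decompose $y^A-y^0$ conformally, and drop the terms that are nonzero on $J$. This gives a deviation $\xi^A$ that is at least $1/2$ on $A\setminus A_0$.

**Step 3: replacing the branches.** The lower ports of a branch $b$ lie in $J$. So a deviation couples $b$ only to the center above it, through its top port.

For each nonzero pattern $\sigma$ of this port, let $c_{b,\sigma}$ be the largest $t$ for which $b$ has a deviation with port value $t\sigma$. Put $c_{b,0}=1$. Form a *reduced system* by deleting each branch and substituting
$$\sum_\sigma t_{b,\sigma}\,\sigma,\qquad0\le t_{b,\sigma}\le c_{b,\sigma},$$
for its port in the center above it. The other coordinates of the centers keep their bounds as deviations.

This substitution preserves the type of a center.

- In a circulation piece, a one-edge port becomes two opposite arcs. A vertex of degree three is replaced by six arcs among its neighbors. The variable $t_{b,0}$ is a loop.
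- In a tension piece, a one-edge port becomes a path of two oppositely directed edges. A triangle becomes a three-legged star whose legs are such paths. The variable $t_{b,0}$ is an isolated edge.
- In a center of type 3, only the variables $t_{b,0}$ can be nonzero. We keep only these and treat them as loops.

Split every other coordinate as we split a one-edge port, so that all lower bounds are zero. The reduced system is then the direct sum of a circulation system and a tension system, each of the form in Proposition 1.

Call a terminal $i$ of $b$ *$\sigma$-usable* if $b$ has a deviation with port value $\sigma/6$ and $i$-th coordinate $1/6$.

Decompose $\xi^A$ conformally within each branch. For $\sigma\ne0$, let $t^A_{b,\sigma}$ be the total weight of pattern $\sigma$, and put $t^A_{b,0}=1$. With the center coordinates of $\xi^A$, this is feasible for the reduced system. At most three patterns occur in each branch. So each $i\in A\setminus A_0$ is $\sigma$-usable in its branch $b$ for some $\sigma$ with $t^A_{b,\sigma}\ge1/6$.

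Say that $(b,\sigma)$ *succeeds* if $t^{A(B)}_{b,\sigma}\ge1/6$ and $B$ contains a $\sigma$-usable terminal of $b$. By (9), at least $k/(8K)$ pairs succeed in expectation.

For each branch, select the pattern most likely to succeed. Then keep the better of the two summands of the reduced system. The selected pairs in it have at least $k/(112K)$ successes in expectation. Write $t_b$ for the selected variable and $I_b$ for its usable terminals. The variables $t_b$ with $I_b\ne\emptyset$ are the new terminals, and there are at most $p$ of them.

**Step 4: applying Proposition 1.** The sets $I_b$ are disjoint. So $B'=\{b:B\cap I_b\ne\emptyset\}$ is an independent support. Its rates are at least $1/p$ and lie in $[\mu_b/2,\mu_b]$, where $\mu_b=\min(1,\theta(I_b))$.

Choose $I'_b\subseteq I_b$ with $\mu_b\le\theta(I_b')\le2\mu_b$, and put $S'=\{b:S\cap I'_b\ne\emptyset\}$. By (8) and union bounds, $S'$ is $16\kappa^3$-pairwise for the rates of $B'$. Proposition 1, applied to the reduced system scaled by six, gives
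$$\mathbb E\max_t\sum_{b\in S'}\min(\tfrac16,t_b)\gtrsim\frac{k}{K\log^3p}.\tag{10}$$

We finally lift a feasible $t$ to the original system. In each branch, take one deviation with port value $t_{b,\sigma}\sigma$ for each pattern $\sigma$.

If $b\in S'$, pick $i\in S\cap I'_b$ and put $x_b=\min(1/6,t_b)$. Replace the deviation of the selected pattern $\sigma$ by two deviations. The first has port value $(t_b-x_b)\sigma$. The second has port value $x_b\sigma$ and $i$-th coordinate $x_b$, and it exists because $i$ is usable.

Pad with zero deviations to obtain eight per branch, and average them. Divide the center coordinates by eight. The result is a deviation $\xi$ of the whole tree. Each of the eight vectors, added to $y^0$, is nonnegative on the terminals of its branch. Hence $(y^0+\xi)_i\ge x_b/8$, and
$$h(S)\ge\tfrac18\sum_{b\in S'}\min(\tfrac16,t_b).$$
Together with (10), this gives $\mathbb Eh(S)\gtrsim\nu/\log^4p$. ∎

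## D Proof of Theorem 3

Add slack variables and translate by a feasible integer point. The convex hull of the model becomes the shadow of a regular system with integral bounds and with terminals in $[-1,1]$.

It suffices to find a regular system with the same shadow, integral bounds and $p^{O(1)}$ coordinates. Indeed, (1) lets us restrict its bounds to $[-p,p]$. Each non-terminal coordinate is then its lower bound plus a sum of at most $2p$ binary variables. Repeating columns and writing equations as pairs of inequalities preserve total unimodularity.

Take a gluing tree from Lemma 4. *Mark* the pieces that contain terminals, and the branching nodes of the subtree that they span. At most $2p$ pieces are marked. Each remaining component of the tree touches either one marked piece, and is *pendant*, or two, and is a *link*. There are fewer links than marked pieces.

By (1), we may impose the bounds $[-p,p]$ on all coordinates of marked pieces. We regard bounds on their ports as belonging to the marked pieces.

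**Step 1: making the links conic.** Let a link have glued space $\Lambda$ and outer port coordinates $J$, so that $|J|\le6$. By Farkas' lemma, $x\in\mathbb R^J$ extends feasibly to the link exactly when
$$-\gamma_J^Tx\le\sum_{e\notin J}\max(u_e\gamma_e,l_e\gamma_e)\qquad\text{for all }\gamma\in\Lambda^\perp,$$
with the convention $0\cdot\infty=0$. Both sides are additive over conformal sums, so $\{0,\pm1\}$-vectors $\gamma$ suffice.

For each of the at most $3^6$ values of $\gamma_J$, keep one inequality with the smallest right side. Discard it if that side is at least $6p$, since it then holds on $[-p,p]^J$. The bounds are integers, so each remaining inequality involves fewer than $6p$ nonzero bounds. Relax every other nonzero bound in the link to infinity. This does not change which $x\in[-p,p]^J$ extend.

Now also mark the pieces of links that retain a finite nonzero bound, and the new branching nodes. Impose $[-p,p]$ on these pieces too. There are $O(p^2)$ marked pieces, and every link has bounds in $\{0,\pm\infty\}$.

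**Step 2: replacing the links.** By Lemma 1, the extendable port values of such a link form a cone generated by vectors in $\{0,\pm1\}^J$. There are finitely many such cones and port shapes. For each combination that any conic link realizes, fix one realization once and for all. Substituting it gives every link a size bounded by an absolute constant.

**Step 3: removing pendant components.** Let $Y$ be the polytope of port values in $[-p,p]$ that extend to a pendant component. Take two distinct points on an edge of $Y$, with preimages $y$ and $y'$. For each conformal term $\lambda z$ of $y'-y$, both $y+\lambda z$ and $y'-\lambda z$ are feasible. Their midpoint projects into the edge, so both of them do. Hence the edge is parallel to a pattern.

On a port of size three, each edge of $Y$ therefore has a constant coordinate. So $Y$ is cut out by the port equation and by bounds on single coordinates. This is immediate for smaller ports, and the bounds are integral by Lemma 1. Put them on the port and delete the component.

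**Step 4: shrinking the marked pieces.** A marked piece now has $q=O(p^2)$ *boundary* coordinates, namely its terminals and remaining ports. Pieces of type 3 are already small.

In a tension piece, the bounds are difference constraints on a potential. Their projection onto the endpoints of the boundary edges is given by shortest-path distances. Keep the boundary edges, and add one edge for each ordered pair of these endpoints, with that distance as its upper bound. The port triangles are preserved.

For a circulation piece, we use the cut-covering theorem of Kratsch and Wahlström [14], applied to the line digraph. It states that a digraph with $n$ distinguished source and sink arcs has a set $Z$ of $O(n^3)$ arcs that contains a minimum cut between every set of source arcs and every set of sink arcs.

Replace each non-boundary edge $e$ by $u_e$ forward and $-l_e$ backward unit arcs. The boundary values prescribe supplies, of absolute value at most $pq$, at no more than $2q$ vertices of this network. Attach $pq$ source arcs and $pq$ sink arcs to each of these vertices. An integral supply is routable exactly when the corresponding source arcs can be joined to the corresponding sink arcs by arc-disjoint paths.

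Take $Z$ from the theorem, and give infinite capacity to all undistinguished arcs outside $Z$. No minimum cut value changes, so the same integral supplies are routable.

Keep the boundary edges and the undistinguished arcs of $Z$. Replace all other arcs by one uncapacitated arc for each ordered pair of kept endpoints joined by an uncapacitated path. The resulting piece has $p^{O(1)}$ edges. It admits the same integral boundary values as before, and hence the same real ones by Lemma 1. Vertices that define ports acquire no new edges.

We have obtained a gluing tree with $p^{O(1)}$ coordinates, integral bounds and the original shadow. Its glued space is regular by Lemma 3. ∎
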